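# Centered Two-Sided Bounds on Expectations Using Multivariate Moments of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a random vector take values in a finite rectangular grid, let its moments of total order at most $m$ be known, and let $f$ have nonnegative divided differences of total order $m+1$. Prékopa bounded the expectation of $f$ by interpolating at a corner of the grid. We embed his inequality in a family of explicit two-sided bounds whose nodes may be placed where the distribution lies, and we prove two estimates of their accuracy.

First, if the axes share the required nodes, the distance between the bounds is at most a marginal moment times a constant computed from $f$ on the main diagonal. The dimension does not enter, and for even $m$ the constant is asymptotically best possible on fine equidistant grids. Second, on equidistant grids, under a nondegeneracy and a balance condition, this distance exceeds the gap between the sharp bounds by at most a factor independent of $f$ and of the grid size. In two or more dimensions the bases of Prékopa and of Mádi-Nagy and Prékopa lack the second property for every $m\ge2$. For $m=2$, so does every choice of bases that are dual feasible for all such $f$.

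**Key words:** multivariate discrete moment problem, higher order convexity, divided differences, one-sided approximation, linear programming.

## 1 Introduction

A bounding moment problem asks how small and how large an expectation can be when finitely many moments are known. If the support is a known finite set, the answer is given by a linear program. That program has a column for every point of the support, so bounds given by formulas are of interest. This paper studies how near such formulas can come to the optimum.

For one random variable and a higher order convex objective function, Prékopa (1990) described the dual feasible bases. They do not depend on the function, and the best of them give the sharp bounds. For any number of variables, Prékopa (1993) found bases of this kind at two opposite corners of the grid. Mádi-Nagy and Prékopa (2004) admitted marginal moments of higher order and obtained many more bivariate bases by their Min and Max Algorithms. Mádi-Nagy (2009) took the Min Algorithm to higher dimensions. We know of no result that limits the loss of these multivariate bounds relative to the sharp ones.

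Let $m\ge1$ and $Z=Z_1\times\cdots\times Z_s$, where $Z_j=\{z_{j0}<\cdots<z_{jn_j}\}$ and $n_j\ge m+1$. Let $\xi$ be a random vector in $Z$ with known moments $\mu_\alpha=E[\xi^\alpha]$, $|\alpha|\le m$. The sharp bounds on $E[f(\xi)]$ are the optimum values $V_{min}$, $V_{max}$ of

$$
\begin{aligned}
&\min(\max)\ \sum_{x\in Z}f(x)p_x\\
&\text{subject to}\quad \sum_{x\in Z}x^\alpha p_x=\mu_\alpha\quad(|\alpha|\le m),\qquad p_x\ge0\quad(x\in Z).
\end{aligned}\tag{1.1}
$$

We call $G=V_{max}-V_{min}$ the *gap*. Let $\Pi_m$ be the space of polynomials of total degree at most $m$. Let $\mathcal C$ be the class of functions on $Z$ whose divided differences of total order $m+1$ are all nonnegative. The main theorem of Prékopa (1993, Theorems 4.1 and 5.1) states that every $f\in\mathcal C$ satisfies

$$
f(x)\ge L_I(x):=\sum_{|\alpha|\le m}[z_{10},\dots,z_{1\alpha_1};\dots;z_{s0},\dots,z_{s\alpha_s};f]\prod_{j=1}^s\prod_{k<\alpha_j}(x_j-z_{jk})\tag{1.2}
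$$

on $Z$, so that $V_{min}\ge E[L_I(\xi)]$.

We keep the same assumption on $f$ and the same moments, and obtain the following.

* Theorem 3.1 gives explicit polynomials $P^-\le f\le P^+$ of degree at most $m$, built around freely chosen centers. Inequality (1.2) is a special case. We call $W=E[P^+(\xi)-P^-(\xi)]$ the *width*.
* Theorem 4.1 bounds $W$, hence $G$, by marginal moments and univariate divided differences of $f(t,\dots,t)$, provided the nodes of the latter lie on every axis. For even $m$ its constant is asymptotically attained on fine equidistant grids, simultaneously for all $f\in\mathcal C$.
* Theorem 5.1 gives $W\le KG$ for all $f\in\mathcal C$ on equidistant grids, under a nondegeneracy and balance condition with a parameter $\Lambda$. The factor $K$ depends only on $s$, $m$ and $\Lambda$.
* Theorem 6.1 shows that for $s\ge2$, $m\ge2$ the bases of Prékopa (1993) and of Mádi-Nagy and Prékopa (2004) that are dual feasible in (1.1) throughout $\mathcal C$ lose an unbounded factor under that same condition. For $m=2$ this holds for every basis that is dual feasible throughout $\mathcal C$.

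Two ideas are borrowed. In one variable, a Taylor remainder coefficient can be enclosed by its values at the end points when the relevant derivative is monotone. See Liao and Berg (2019) for the second order and Streeter and Dillon (2023) for any order. Expansion in one coordinate at a time, with enclosure of the resulting slopes, is standard in interval analysis (Hansen (1968), Krawczyk and Neumaier (1985)). The identities of Section 2 are likewise of classical type. Our contribution is the multivariate bound assembled from them and the three theorems on its accuracy.

## 2 Divided Differences and Newton Expansions with Free Centers

For nonempty sets $A_j\subset Z_j$, let $[A_1;\dots;A_s;f]$ be the divided difference taken on $A_j$ in the $j$-th variable. Its order is $\alpha$, where $\alpha_j=|A_j|-1$. If $|\alpha|=m$ and $f\in\Pi_m$, it equals the coefficient of $x^\alpha$ in $f$. We write $\mathbf 1=(1,\dots,1)$.

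**Lemma 2.1** *Let $f\in\mathcal C$ and $\sum_j(|A_j|-1)=m$. Suppose that for every $j$ there is a bijection of $A_j$ onto a set $A_j'\subset Z_j$ which decreases no point. Then*
$$[A_1;\dots;A_s;f]\le[A_1';\dots;A_s';f].$$

**Proof.** The $k$-th largest point of $A_j$ is at most the $k$-th largest point of $A'_j$. Replace the former by the latter, for $k=1,2,\dots$ in turn. The nodes stay distinct. Replacing a node $t$ by $t'>t$ adds $t'-t$ times a divided difference of total order $m+1$. □

A *word* of length $|w|=k\le m$ is a sequence $w=(j_1,\dots,j_k)$ with $s\ge j_1\ge\dots\ge j_k\ge1$. We use the following notation.

* $j(w)$ is the last letter of $w$, and $j(\emptyset)=s$.
* $w|r$ is the word formed by the first $r$ letters.
* $\alpha_i(w)$ is the number of letters equal to $i$.
* $\nu_i=\nu_i(w)$ is the number of letters that are at least $i$.

The map $w\mapsto\alpha(w)$ is a bijection between words of length $k$ and multi-indices of total order $k$.

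Assign a point $y^w\in Z$ to each word with $|w|<m$. For $w=(j_1,\dots,j_k)$ put

$$
t_r=y^{w|(r-1)}_{j_r},\qquad N_w(x)=\prod_{r=1}^k(x_{j_r}-t_r),\qquad A_i(w)=\{t_r: j_r=i\}.\tag{2.1}
$$

The points $y^w$ form a *system of centers* if $y^w_{j(w)}\notin A_{j(w)}(w)$ whenever $|w|<m$. In that case $|A_i(w)|=\alpha_i(w)$.

For $x\in Z$ with $x_{j(w)}\notin A_{j(w)}(w)$, let $g_w(x)$ be the divided difference of $f$ whose nodes in the $i$-th variable are

$$
A_i(w)\cup\{x_i\}\quad\text{if } i\le j(w),\qquad A_i(w)\cup\{y_i^{w|\nu_i}\}\quad\text{if } i>j(w).\tag{2.2}
$$

It has order $\alpha(w)$, and $g_\emptyset=f$.

**Lemma 2.2** *For any function $f$ on $Z$ and any $x\in Z$,*
$$
f(x)=P(x)+\sum_{|w|=m}N_w(x)g_w(x),\qquad P(x):=\sum_{|w|<m}g_w(y^w)N_w(x),\tag{2.3}
$$
*where terms with $N_w(x)=0$ are read as $0$.*

**Proof.** Let $|w|<m$ and $y=y^w$, and let $wj$ be the word $w$ followed by $j$. We claim that
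$$
N_w(x)g_w(x)=N_w(x)g_w(y)+\sum_{j\le j(w)}N_{wj}(x)g_{wj}(x).\tag{2.4}
$$
Since $N_{wj}=(x_j-y_j)N_w$, all terms vanish if $N_w(x)=0$.

Otherwise put $x^{(j)}=(x_1,\dots,x_j,y_{j+1},\dots,y_s)$. By (2.2), the difference $g_w(x^{(j)})-g_w(x^{(j-1)})$ equals $(x_j-y_j)g_{wj}(x)$ if $x_j\ne y_j$, and it is $0$ if $x_j=y_j$. These differences, for $1\le j\le j(w)$, add up to $g_w(x)-g_w(y)$. This proves (2.4). Applying it successively to the words of length $0,\dots,m-1$ gives (2.3). □

The following systems will be used most. A *chain* is a sequence $y^1,\dots,y^m\in Z$ whose $j$-th coordinates are distinct for every $j$. It defines the centers $y^w=y^{|w|+1}$. The chain is *interior* if no $y_j^k$ is an end point of $Z_j$.

For $|w|=m$, let $d_w(x^1,\dots,x^{m+1};f)$ be the divided difference whose nodes in the $i$-th variable are
$$
x_i^k,\qquad \nu_{i+1}<k\le\nu_i+1,\tag{2.5}
$$
assuming these are distinct. The coordinate $x_i^{m+1}$ occurs only for $i\le j(w)$. For a chain and $|w|=m$, formulas (2.1) and (2.2) become
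$$
N_w(x)=\prod_{r=1}^m(x_{j_r}-y^r_{j_r}),\qquad g_w(x)=d_w(y^1,\dots,y^m,x;f).\tag{2.6}
$$

**Lemma 2.3** *Let $\tau_1,\dots,\tau_{m+1}$ be distinct numbers that belong to every $Z_j$, and let $\varphi(t)=f(t\mathbf 1)$. Then*
$$
\sum_{|w|=m}d_w(\tau_1\mathbf 1,\dots,\tau_{m+1}\mathbf 1;f)=[\tau_1,\dots,\tau_{m+1};\varphi].
$$

**Proof.** Use (2.3) with the chain $y^k=\tau_k\mathbf 1$. For $|w|=m$ we have $N_w(t\mathbf 1)=\prod_{k\le m}(t-\tau_k)$. Hence $P(t\mathbf 1)$, which has degree less than $m$, interpolates $\varphi$ at $\tau_1,\dots,\tau_m$. Now compare (2.3) at $x=\tau_{m+1}\mathbf 1$ with the remainder formula of univariate interpolation. □

## 3 Two-Sided Bounds Based on Moments of Total Order $m$

Fix a system of centers. For $|w|=m$, let $g_w^-$ be the value of $g_w$ at the point with coordinates $\min(Z_i\setminus A_i(w))$. Define $g_w^+$ in the same way, with the maximum. Choose polynomials $M_w\in\Pi_m$ with $|N_w|\le M_w$ on $Z$, and put

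$$
P^\pm=P+\sum_{|w|=m}\left(\frac{g_w^++g_w^-}{2}\,N_w\pm\frac{g_w^+-g_w^-}{2}\,M_w\right).\tag{3.1}
$$

These polynomials belong to $\Pi_m$, so their expectations are determined by the given moments.

**Theorem 3.1** *Let $f\in\mathcal C$.*

(a) *For every system of centers and every choice of the $M_w$, we have $P^-\le f\le P^+$ on $Z$. Consequently*
$$
E[P^-(\xi)]\le V_{min}\le E[f(\xi)]\le V_{max}\le E[P^+(\xi)].\tag{3.2}
$$
*The width is the following sum of nonnegative terms:*
$$
W=\sum_{|w|=m}(g_w^+-g_w^-)\,E[M_w(\xi)].\tag{3.3}
$$

(b) *The centers $y^w=(z_{1\alpha_1(w)},\dots,z_{s\alpha_s(w)})$ permit the choice $M_w=N_w$, and then $P^-$ is the polynomial $L_I$ of (1.2).*

(c) *For an interior chain, $P^-$ and $P^+$ together involve at most $2\binom{s+m}{m}$ values of $f$.*

**Proof.** If $N_w(x)\ne0$, then $x_i\notin A_i(w)$ for all $i$, and Lemma 2.1 gives $g_w^-\le g_w(x)\le g_w^+$. Thus, for all $x\in Z$,
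$$
\left|N_w(x)g_w(x)-\tfrac12(g_w^++g_w^-)N_w(x)\right|\le\tfrac12(g_w^+-g_w^-)M_w(x).
$$
Summing over $w$ and using (2.3) proves (a).

In (b), write $\alpha=\alpha(w)$. Then $A_i(w)=\{z_{ik}:k<\alpha_i\}$, so $N_w$ is the product in (1.2) and is nonnegative on $Z$. Both $g_w(y^w)$ for $|w|<m$ and $g_w^-$ for $|w|=m$ are the divided differences in (1.2). With $M_w=N_w$ we get $P^-=P+\sum_{|w|=m} g_w^-N_w=L_I$.

In (c), let $y^{m+1}$ be the largest point of $Z$. By (2.2) and (2.5), the polynomial $P$ and the numbers $g_w^+$ involve only the points $(y_1^{k_1},\dots,y_s^{k_s})$ with $m+1\ge k_1\ge\dots\ge k_s\ge1$. There are $\binom{s+m}{m}$ of them. The same count applies to the $g_w^-$, with the smallest point of $Z$. □

From now on we use interior chains and the following majorants. Choose scales $h_1,\dots,h_s>0$. For $|w|=m$ put $\alpha=\alpha(w)$, $j=j(w)$ and $v_r=(x_{j_r}-y_{j_r}^r)/h_{j_r}$. Let $\lambda_w$ be the affine function of $x_j$ that agrees with $|x_j-y_j^m|$ at both end points of $Z_j$. Define

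$$
M_w=\begin{cases}
\dfrac{h^\alpha}{m}\displaystyle\sum_{r=1}^m v_r^m, & m\text{ even},\\[3mm]
\dfrac{h^\alpha\lambda_w}{(m-1)h_j}\displaystyle\sum_{r=1}^{m-1}v_r^{m-1}, & m\ge3\text{ odd},\\[3mm]
\lambda_w,& m=1.
\end{cases}\tag{3.4}
$$

We have $|x_j-y_j^m|\le\lambda_w$ on $Z_j$ by convexity. The inequality between the arithmetic and geometric means therefore gives $|N_w|\le M_w$ on $Z$.

## 4 An Estimate That Does Not Depend on the Dimension

Increasing affine changes of the coordinates affect neither $\mathcal C$ nor problem (1.1). In this section we therefore assume that every $Z_j$ has end points $0$ and $1$. Let $m^*=2\lfloor m/2\rfloor$ and $\varphi(t)=f(t\mathbf 1)$.

**Theorem 4.1** *Let $f\in\mathcal C$. Suppose that the numbers $0<c_1<\dots<c_m<1$ and $0<b_1<\dots<b_m<1$ belong to every $Z_j$. Take a chain with $c_k\le y_j^k\le b_k$ for all $j,k$, and use (3.4) with all $h_j=1$. Put*
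$$
D=[b_1,\dots,b_m,1;\varphi]-[0,c_1,\dots,c_m;\varphi],\qquad \rho=\max_{j,k}E\big[(\xi_j-y_j^k)^{m^*}\big].
$$

(a) *We have $G\le W\le D\rho$.*

(b) *Let $m$ be even and $Z_j=\{0,\frac1n,\dots,1\}$ for all $j$. Let $y_j^k=b_k=c_k$, where $b_1,\dots,b_m$ are consecutive grid points in $[\delta,1-\delta]$, $\delta>0$. There is a moment vector for which every $f\in\mathcal C$ satisfies*
$$
G\ge\Big(1+\frac{m^{m+1}}{\delta n}\Big)^{-1}D\rho .
$$

**Proof of (a).** By (2.6) and Lemma 2.1,
$$
g_w^+\le d_w(b_1\mathbf 1,\dots,b_m\mathbf 1,\mathbf 1;f),\qquad g_w^-\ge d_w(c_1\mathbf 1,\dots,c_m\mathbf 1,\mathbf 0;f).
$$
Lemma 2.3 now gives $\sum_w(g_w^+-g_w^-)\le D$. Since $\lambda_w\le1$, formula (3.4) gives $E[M_w(\xi)]\le\rho$. The assertion follows from (3.2) and (3.3).

**Proof of (b).** Let $U$ be the uniform distribution on $\{b_1,\dots,b_m\}$. Let $\Delta_0$ and $\Delta_1$ be the signed measures representing the functionals $[0,b_1,\dots,b_m;\cdot\,]$ and $[b_1,\dots,b_m,1;\cdot\,]$. The weight of $\Delta_1$ at $1$ is positive. So is the weight of $\Delta_0$ at $0$, because $m$ is even. All other weights have modulus at most $n^{m-1}/\delta$.

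Put $t=\delta/(mn^{m-1})$. Then $U+t\Delta_0$ and $U+t\Delta_1$ are probability distributions with the same moments up to order $m$. Place them on the diagonal of $Z$. The resulting distributions have the same moments of total order at most $m$, and their expectations of $f$ differ by $tD$. For these moments, therefore, $G\ge tD$. On the other hand,
$$
\rho\le\Big(\frac mn\Big)^m+t=t\Big(1+\frac{m^{m+1}}{\delta n}\Big).\qquad\square
$$

**Remark.** If $b_k=c_k$ for all $k$, then $D=[0,b_1,\dots,b_m,1;\varphi]$. For example, if means and covariances are known and the third order divided differences are nonnegative, then
$$
V_{max}-V_{min}\le[0,b_1,b_2,1;\varphi]\ \max_{j,k}E[(\xi_j-b_k)^2].
$$
This holds in every dimension and for every dependence among the $\xi_j$. By (b), it becomes false if the right-hand side is multiplied by any constant less than $1$.

## 5 Comparison with the Sharp Bounds

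Theorem 4.1(b) concerns special moments. We now compare $W$ with $G$ at the given moments. In this section $Z_j=\{0,1,\dots,n_j\}$ and $\Lambda\ge1$.

**Condition S.** There are a point $a\in Z$ and integers $h_j\ge m$ such that the box $Q=\prod_j\{a_j-h_j,\dots,a_j+h_j\}$ lies in $Z$ and the following hold.

* (S1) Some distribution on $Z$ with the given moments assigns probability at least $1/(\Lambda|Q|)$ to each point of $Q$, and satisfies $E|\xi_j-a_j|^m\le\Lambda h_j^m$ for all $j$.
* (S2) The ratios $\theta_j=a_j/(n_j-a_j)$ satisfy $\theta_i\le\Lambda\theta_j$ for all $i,j$.

The numbers $n_j$ may have different orders of magnitude, and so may the $h_j$. Here are two examples in which $\Lambda$ does not depend on the $n_j$.

* The uniform distribution on $Z$, if all $n_j\ge2m$. Take $a_j=h_j=\lfloor n_j/2\rfloor$.
* Independent binomial variables with large $n_j$ and success probabilities in a fixed interval $[\delta,1-\delta]$. Take $a_j$ nearest to the mean and $h_j=\lceil\sqrt{n_j}\rceil$, and apply the local limit theorem.

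**Theorem 5.1** *Assume Condition S, and number the coordinates so that $(n_j-a_j)/h_j$ is nondecreasing in $j$. Use the chain $y^k=a+(k-1)\mathbf 1$ and the majorants (3.4) with the scales $h_j$. There is a constant $K$, depending only on $s$, $m$ and $\Lambda$, such that*
$$
G\le W\le KG\qquad\text{for all } f\in\mathcal C.\tag{5.1}
$$
*In particular, each bound in (3.2) differs from the corresponding optimum value by at most $(K-1)G$.*

We first record a standard fact about polynomials.

**Lemma 5.2** *Let $l_j\ge m$ be integers, and write $q\in\Pi_m$ in the variables $(x_j-a_j)/l_j$. Every coefficient has modulus at most $C(s,m)$ times the average of $|q|$ over $\prod_j\{a_j-l_j,\dots,a_j+l_j\}$.*

**Proof.** Let $e_j=\lfloor(2l_j+1)/(m+1)\rfloor$, so that $e_j\ge(2l_j+1)/(2m+2)$. The $j$-th side of the box contains $e_j$ disjoint progressions with $m+1$ terms and difference $e_j$. Their products are $e_1\cdots e_s$ disjoint grids. In the new variables each grid lies in $[-1,1]^s$ and has spacings at least $1/(m+1)$. The tensor product Lagrange formula therefore bounds every coefficient by a constant times the sum of $|q|$ over any one of the grids. Average this bound over the grids. □

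**Proof of Theorem 5.1.** The sign $\lesssim$ will hide factors that depend only on $s,m,\Lambda$. Put $u_j=(x_j-a_j)/h_j$ and
$$
R_j^+=\frac{n_j-a_j}{h_j},\qquad R_j^-=\frac{a_j}{h_j},\qquad r_j=\min(R_j^+,R_j^-)\ge1 .
$$
We have $R_j^-=\theta_jR_j^+$. The numbering of the coordinates and (S2) give, for both signs $\sigma$,
$$
R_i^\sigma\le\Lambda R_j^\sigma\ \text{ and }\ r_i\le\Lambda r_j\quad(i\le j),\qquad \frac{R_i^\sigma}{r_i}\le\Lambda\frac{R_j^\sigma}{r_j}\quad(\text{all }i,j).\tag{5.2}
$$
Let $\kappa_j=1$ if $m$ is even, and $\kappa_j=r_j$ if $m$ is odd.

By linear programming duality there are $p_-,p_+\in\Pi_m$ with $p_-\le f\le p_+$ on $Z$ whose expectations are $V_{min}$ and $V_{max}$. Write $q=p_+-p_-=\sum_\beta q_\beta u^\beta$. Then $q\ge0$ on $Z$ and $E[q(\xi)]=G$. By (S1), the average of $q$ over $Q$ is at most $\Lambda G$. Lemma 5.2 gives
$$
|q_\beta|\lesssim G\qquad\text{for all }\beta.\tag{5.3}
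$$

*Step 1: growth of $q$.* Fix $j$ and $\sigma$, and let $R=R_j^\sigma$. We show that
$$
|q(x)|\lesssim GR^m/\kappa_j\qquad\text{if }\ |u_i|\le\min(R_i^\sigma,\Lambda R)\ \text{ for all } i.\tag{5.4}
$$
For even $m$ this follows from (5.3). Let $m$ be odd. The terms of degree less than $m$ contribute $\lesssim GR^{m-1}\le GR^m/r_j$.

Let $|\beta|=m$, let $i$ be the first index with $\beta_i>0$, and put $r=\min_{k\ge i}r_k$. Then $r\ge\max(1,r_i/\Lambda)$. Consider the integer vectors $v$ with $v_k=0$ for $k<i$ and $|v_k|\le\lfloor rh_k\rfloor$ for $k\ge i$. Both $a+v$ and $a-v$ belong to $Z$, and the terms of degree $m$ cancel in $q(a+v)+q(a-v)$. Hence
$$
0\le q(a+v)\le q(a+v)+q(a-v)\lesssim Gr^{m-1}.
$$
Apply Lemma 5.2 in the variables $x_i,\dots,x_s$, with $l_k=\lfloor rh_k\rfloor\ge rh_k/2$. It gives $|q_\beta|r^m\lesssim Gr^{m-1}$, so $|q_\beta|\lesssim G/r_i$. For $x$ as in (5.4), it follows from (5.2) that
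$$
|q_\beta u^\beta|\lesssim G\,\frac{R_i^\sigma}{r_i}\,R^{m-1}\lesssim\frac{GR^m}{r_j}.
$$
This proves (5.4).

*Step 2: spreading the nodes.* Let $|w|=m$, $j=j(w)$ and $\alpha=\alpha(w)$, so that $\alpha_i=0$ for $i<j$. For each sign $\sigma$ define the integers
$$
l_i=h_iR_i^\sigma\quad(i\le j),\qquad l_i=\lfloor h_i\min(R_i^\sigma,R_j^\sigma)\rfloor\quad(i>j).
$$
All of them are at least $m$. By (5.2),
$$
l_i/h_i\le\min(R_i^\sigma,\Lambda R_j^\sigma)\quad(\text{all }i),\qquad l_i/h_i\ge R_j^\sigma/(2\Lambda)\quad(i\ge j).\tag{5.5}
$$
Define points $x^1,\dots,x^{m+1}\in Z$ and a functional $T^\sigma$ by
$$
x_i^k=a_i+\sigma\lfloor(k-1)l_i/m\rfloor,\qquad T^\sigma=d_w(x^1,\dots,x^{m+1};\cdot\,).
$$

For $\sigma=+$ we have $x^k\ge y^k$ for $k\le m$, and $x_i^{m+1}=n_i$ for $i\le j$. For $\sigma=-$ we have $x^k\le y^k$ for $k\le m$, and $x_i^{m+1}=0$ for $i\le j$. The chain is interior, so (2.6) and Lemma 2.1 give
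$$
T^-f\le g_w^-\le g_w^+\le T^+f.
$$

The nodes of $T^\sigma$ in the $i$-th variable are at least $l_i/(2m)$ apart. By (5.5), the moduli of the weights of $T^\sigma$ therefore have sum $\lesssim h^{-\alpha}(R_j^\sigma)^{-m}$, and (5.4) applies at all its nodes. Moreover $T^+p_-=T^-p_-$, since both equal the coefficient of $x^\alpha$ in $p_-$. As $0\le f-p_-\le q$ on $Z$, we obtain
$$
g_w^+-g_w^-\le(T^+-T^-)(f-p_-)\lesssim\frac{G}{h^\alpha\kappa_j}.\tag{5.6}
$$

*Step 3: the majorants.* In (3.4) we have $|v_r|\le1+|u_{j_r}|$. Comparing affine functions at $0$ and $n_j$, we also get, on $Z_j$,
$$
\lambda_w\le\min(x_j+y_j^m,\ 2n_j-x_j-y_j^m)\le h_j(2r_j+1+|u_j|).
$$
Compute $E[M_w(\xi)]$ with the distribution in (S1). Hölder's inequality gives $E[M_w(\xi)]\lesssim h^\alpha\kappa_j$. Together with (5.6), this shows that each term of (3.3) is $\lesssim G$. The number of terms depends only on $s$ and $m$. □

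**Remark.** Unlike the constant of Theorem 4.1, the factor $K$ obtained here depends on $s$. We have not tried to optimize it.

## 6 Comparison with Dual Feasible Bases

A basis of problem (1.1) is a set $B\subset Z$ on which every $f$ has a unique interpolant $L_Bf\in\Pi_m$. It is dual feasible in the minimization (maximization) problem if $L_Bf\le f$ ($L_Bf\ge f$) on $Z$, and it then gives the bound $E[L_Bf(\xi)]$. The *loss* of $B$ at $f$ is the distance between this bound and the corresponding optimum value.

We call $B$ *universal* if, in one of the two problems, it is dual feasible for every $f\in\mathcal C$. We call $B$ *triangular* if its projection to the first two coordinates is contained in
$$\{(t_i,t'_k): i+k\le m\}$$
for some distinct $t_0,\dots,t_m\in Z_1$ and distinct $t'_0,\dots,t'_m\in Z_2$. Prékopa's corner bases are triangular. So are the bases of Mádi-Nagy and Prékopa (2004) for problem (1.1), which have the subscript set $\{i_1+\dots+i_s\le m\}$ after a reordering of each $Z_j$.

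In the next theorem $Z_j=\{-1,-1+\frac1n,\dots,1\}$. The moments are those of the uniform distribution on $Z\cap[-\varepsilon,\varepsilon]^s$, where $\varepsilon=h/n$ and $h=h(n)\ge m$ is an integer. After rescaling, Condition S holds with $\Lambda=1$. Thus the bounds of Theorem 5.1 satisfy $W\le KG$, with $K$ independent of $n$ and $h$.

**Theorem 6.1** *Fix $s\ge2$ and $m\ge2$. Let $n\to\infty$ and $\varepsilon\to0$, and let $B_n$ be any universal bases.*

(a) *If the $B_n$ are triangular, their loss at $f=x_1^{m+1}$ is at least $1-o(1)$, whereas $W=O(\varepsilon^{m^*})$.*

(b) *If $m=2$, then, without any assumption on the shape of $B_n$, there are $f_n\in\mathcal C$ for which $W=O(\varepsilon^2)$, while the loss of $B_n$ at $f_n$, divided by $\varepsilon^2$, tends to infinity.*

**Proof of (a).** For $1\le r\le m+1$, the polynomial
$$
e_r(x)=\prod_{i<r}(x_1-t_i)\prod_{k\le m-r}(x_2-t'_k)\tag{6.1}
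$$
belongs to $\mathcal C$ and vanishes on $B_n$. By universality it does not change sign on $Z$. Hence none of the products $\prod_{i<r}(x_1-t_i)$ changes sign on $Z_1$. Comparing two consecutive products, we see that each $t_i$ is the smallest or the largest point of $Z_1\setminus\{t_0,\dots,t_{i-1}\}$. Thus $|t_i|\ge1-m/n$.

For $f=x_1^{m+1}$ we have $f-L_{B_n}f=e_{m+1}$. Under the uniform distribution above, and for large $n$, the expectation of this polynomial has modulus at least $(1-m/n-\varepsilon)^{m+1}$. The loss is at least this number minus $G$. Finally, $|f|\le x_1^{m^*}$ on $Z$, so $G\le2\varepsilon^{m^*}$. Both assertions follow.

**Proof of (b).** The map $f(x)\mapsto-f(-x)$ preserves $\mathcal C$ and exchanges the two problems. It therefore suffices to treat minimization.

Let $\chi_j$ be the indicator of $x_j=-1$, and let $\chi=\chi_1\cdots\chi_s$. Let $\mathcal F$ consist of the cubic monomials and the functions $-\chi,-\chi_1,\dots,-\chi_s$. A univariate divided difference of order $k$ of the indicator of the smallest point is zero or has sign $(-1)^k$. Hence $\mathcal F\subset\mathcal C$. Every $f\in\mathcal F$ satisfies $|f(x)|\le|x|^2$ on $Z$, where $|x|$ is the Euclidean norm. So $V_{min}$, $V_{max}$ and $W$ are $O(\varepsilon^2)$.

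Suppose the assertion is false. Then, along a subsequence, the loss is $O(\varepsilon^2)$ for all $f\in\mathcal F$. Write $L_n=L_{B_n}$. The polynomial $|x|^2-L_nf$ is nonnegative on $Z$ and has expectation $O(\varepsilon^2)$. By Lemma 5.2, its coefficients of degree $k$ are $O(\varepsilon^{2-k})$. Along a further subsequence, therefore, $-L_nf$ converges to a homogeneous quadratic polynomial $H_f$, for each $f\in\mathcal F$.

*The corner.* The point $-\mathbf 1$ belongs to $B_n$. Otherwise $L_n(-\chi)=0$, which exceeds $-\chi$ at that point. Thus $L_n\chi$ equals $1$ at $-\mathbf 1$ and vanishes on $B_n'=B_n\setminus\{-\mathbf 1\}$. Its limit $H=H_{-\chi}$ satisfies $H(-\mathbf 1)=1$. In particular, the sets $B_n'$ do not accumulate at $-\mathbf 1$.

*The other points.* We show that the sets $B_n'$ accumulate only at $\mathbf 0$. For a cubic monomial $f$, the polynomial $f+H_f$ is nonnegative on $[-1,1]^s$. It vanishes at $-\mathbf 1$ and at every accumulation point. Its nonnegativity near $\mathbf 0$ implies that $H_f\ge0$ everywhere.

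Suppose that $b\ne\mathbf 0$ is an accumulation point. Taking $f=x_j^3$, we get $b_j^3=-H_f(b)\le0$ for every $j$. Let $b_i$ be a coordinate of largest modulus, and take $f=x_i^3$. At the point $b/|b_i|$ the inequality $f+H_f\ge0$ reads $-1+|b_i|\ge0$. Hence $b_i=-1$.

Let $b_j$ be a largest coordinate. Since $b\neq-\mathbf 1$, we have $-1<b_j\le0$. The segment
$$
x(t)=-\mathbf 1+t(b+\mathbf 1),\qquad 0\le t\le T=\frac{2}{1+b_j},
$$
lies in the face $x_i=-1$ of the cube, and $T\ge2$. Take $f=x_i^2x_j$. On the segment, $f+H_f$ is a nonnegative polynomial in $t$ of degree at most $2$. It vanishes at $t=0$ and at the interior point $t=1$, where the zero must be double. So it vanishes identically. At $t=T$ this gives $H_f(x(T))=-1$, which is impossible.

*Conclusion.* For large $n$, no point of $B'_n$ has a coordinate equal to $-1$. Hence $L_n\chi=L_n\chi_j\ge\chi_j$ for every $j$. In the limit, $H\ge1$ on every face $x_j=-1$. Since $s\ge2$, each edge of the cube issuing from $-\mathbf 1$ lies in such a face. Thus $\partial_iH(-\mathbf 1)\ge0$ for all $i$. Euler's identity now yields the contradiction
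$$
2=2H(-\mathbf 1)=-\sum_i\partial_iH(-\mathbf 1)\le0.\qquad\square
$$

**Remark.** For $s=1$, universal bases give the sharp bounds. By (b), for $s\ge2$ and $m=2$ no choice of a universal basis from the moments alone can even achieve (5.1). We do not know whether the assumption of triangularity can be dropped for $m\ge3$.

## 7 Numerical Examples

**Example 1.** Let $s=m=2$, $Z_1=Z_2=\{0,\dots,100\}$ and $f(x)=x_1x_2^2$. We take the moments of two independent binomial variables with parameters $100$ and $1/2$:
$$
\mu_{10}=\mu_{01}=50,\qquad\mu_{20}=\mu_{02}=2525,\qquad\mu_{11}=2500.
$$
For that distribution, $E[f(\xi)]=126250$.

Inequality (1.2) gives $L_I=x_1x_2$ and the lower bound $2500$. For any triangular universal basis, $f-L_Bf$ is the polynomial $e_1$ of (6.1). The argument following (6.1), applied to both coordinates, shows that $t_0\in\{0,100\}$ and that $\{t_0',t_1'\}$ is $\{0,1\}$, $\{0,100\}$ or $\{99,100\}$. In each case the expectation of $e_1$ under the binomial distribution is $\pm123750$. All these bases together therefore give only
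$$
2500\le E[f(\xi)]\le250000.
$$

Now take $y^1=(50,50)$, $y^2=(51,51)$ and $h_1=h_2$. Then
$$
P=125000+2500(x_1-50)+5151(x_2-50),
$$
$$
g_{(1,1)}=0,\qquad g_{(2,1)}=101,\qquad g_{(2,2)}=x_1 .
$$
The expectations of $N_{(2,1)}$, $N_{(2,2)}$ and $M_{(2,2)}$ are $0$, $25$ and $25.5$. Theorem 3.1 gives
$$
124975\le E[f(\xi)]\le127525 .
$$

These bounds are nearly sharp. The following distribution has the prescribed moments.

| point | $(100,0)$ | $(100,100)$ | $(49,50)$ | $(50,49)$ | $(50,51)$ | $(50,50)$ |
|---|---|---|---|---|---|---|
| probability | $1/204$ | $1/204$ | $25/51$ | $25/102$ | $25/102$ | $1/102$ |

This distribution and its reflection in the line $x_1=50$ give $E[f(\xi)]=126250\pm125000/102$. Hence $V_{min}<125025$, $V_{max}>127475$ and $W<1.05\,G$.

**Example 2.** Let $s$ be arbitrary, $m=2$ and $Z_j=\{0,0.01,\dots,1\}$. Suppose that each $\xi_j$ has mean $0.5$ and variance $0.0025$, with any feasible known covariances. Let $f(x)=\exp(\sum_j\gamma_jx_j)$, where $\gamma_j\ge0$ and $\sum_j\gamma_j=1$. Then $f\in\mathcal C$ and $\varphi(t)=e^t$.

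With $b_1=c_1=0.5$ and $b_2=c_2=0.51$, we get $D=0.2789\ldots$ and $\rho=0.0026$. By Theorem 4.1, the bounds (3.2) differ by less than $0.00073$ in every dimension. They use at most $(s+1)(s+2)$ values of $f$, while problem (1.1) has $101^s$ columns.
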